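# Dimension bounds for uniform in time approximation of regular inhomogeneous birth and death processes with transitions from and to origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many differential equations are needed to follow, with error $\varepsilon$ for all $t\ge0$, the distribution of an inhomogeneous birth and death process with catastrophes and mass arrivals from the origin. The catastrophe intensities are at least $1$, all intensities are at most $\Lambda$, and the mass arrivals may have a power tail of index $\alpha$. The dependence on time is arbitrary. The dependence on the state is of analytic type away from a fixed finite set.

In the worst case, truncation needs at least of order $\Lambda\ln(1/\varepsilon)+\varepsilon^{-1/\alpha}$ states. We construct a linear system of $O(\sqrt\Lambda\,\ell+\ell^2)$ equations, where $\ell=\ln(\Lambda/\varepsilon)$. For small $\varepsilon\le\Lambda^{-4}$, no well-posed system driven by the intensities, linear or not, attains a smaller order on the whole class. For the $M_t/M_t/S$ queue with unit catastrophe intensity we find the best geometric rate of approximation exactly. Finally, if $\Lambda$ is large and $\varepsilon$ is below a fixed negative power of $\Lambda$, every finite Markov chain driven by the current intensities needs at least of order $\Lambda\ln(1/\varepsilon)$ states.

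## 1. Introduction

Let $X(t)$, $t\ge0$, be an inhomogeneous Markov chain on $\{0,1,2,\dots\}$. From a state $n\ge1$ it moves to $n+1$, $n-1$ and $0$ with intensities $\lambda_n(t)$, $\mu_n(t)$ and $\beta_n(t)$. From the origin it jumps to $n$ with intensity $r_n(t)$. Such chains describe queues with catastrophes in which a group of customers may arrive at an empty system.

To compute the characteristics of $X(t)$, one has to replace the forward Kolmogorov system by a finite one. For the limiting characteristics the error must be small uniformly in time. The usual replacement is truncation. Uniform truncation bounds were obtained in [2, 3], and for the present class by Zeifman, Korotysheva, Satin, Razumchik, Korolev and Shorgin [1]. For homogeneous chains see also [4].

Two difficulties are singled out in [1]. One is slow decay of $r_n(t)$ in $n$. The other is high load, for which the authors ask for new approaches. Better truncation estimates cannot remove either difficulty, because in both cases the distribution does occupy many states.

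The alternative is a closure, that is, a finite system for moments or for expansion coefficients [5, 6, 7]. The closest work known to us is that of Engblom and Pender [8] on Poisson–Charlier expansions for inhomogeneous birth and death processes. Their error estimates concern the projection of the exact distribution, and involve a norm that is finite only for superexponentially decaying tails. Reduced systems with error bounds are also available for homogeneous chains [9, 10]. These results do not determine how many equations are needed uniformly in time as the load and the accuracy grow.

Here we determine the order of this number for a class of *regular* processes. In this class $\beta_n(t)\ge1$, all intensities are at most $\Lambda$, and $r_n(t)\le\Lambda n^{-1-\alpha}$. The intensities also satisfy estimates of analytic type in $n$, away from a finite set of break points. Nothing beyond measurability is required in $t$. With the break points and regularity constants fixed, the results are as follows.

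- A linear system of $O\big(\sqrt\Lambda\ln(\Lambda/\varepsilon)+\ln^2(\Lambda/\varepsilon)\big)$ equations gives the whole distribution within $\varepsilon$ at all times. If $\alpha>1$, it also gives the mean (Theorem 1).
- This order is optimal for small $\varepsilon\le\Lambda^{-4}$, among all well-posed systems that serve the whole class. For fixed $\varepsilon\le1/20$ it is optimal up to a factor $\ln\Lambda$ (Theorem 2).
- For the $M_t/M_t/S$ queue with unit catastrophe intensity, the best worst-case error with $m$ equations is $\rho^{m+o(m)}$, where
$$\rho=\frac{\sqrt{2\Lambda+1}-1}{\sqrt{2\Lambda+1}+1}\tag{1}$$
(Theorem 3). Truncation has error at least $(\Lambda/(\Lambda+1))^m$.
- For large $\Lambda$ and $\varepsilon\le\Lambda^{-50}$, a finite Markov chain driven by the current intensities needs at least $c\Lambda\ln(1/\varepsilon)$ states, even for the idle probability of a single server (Theorem 4).

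We use the logarithmic norm bound of [1], together with a second norm that measures smoothness in $n$. Approximation by means of two norms is a known principle [11], applied to truncations in [12]. Our graded blocks follow the idea of $hp$ finite elements [13], and the use of Borsuk's theorem for lower bounds comes from [14]. Theorem 4 is related to the variance bound of Aldous and Shepp [15], which signed representations are known to circumvent [16]. Its proof uses the loop decomposition of a Markov path [17].

Section 2 describes the processes and the approximating systems. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats finite Markov chains. Examples are given in Section 6, and open questions in Section 7.

## 2. Description of the process and of the approximating systems

All intensities are nonnegative and measurable in $t$. If $\inf_n\beta_n(t)$ is positive and its integral diverges, this integral can be taken as a new time, after which $\beta_n(t)\ge1$. We work in these units and assume that, for some $\Lambda\ge2$ and $\alpha>0$,
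$$\lambda_n(t),\ \mu_n(t)\le\Lambda,\qquad 1\le\beta_n(t)\le\Lambda,\qquad r_n(t)\le\Lambda n^{-1-\alpha}.\tag{2}$$
Thus $\Lambda$ measures the load relative to the catastrophe intensity.

Let $X(0)=0$. Denote by $\mathbf p(t)$ the distribution of $X(t)$, by $A(t)$ the transposed intensity matrix, and by $\|\cdot\|$ the $l_1$-norm. As in [1], put $\mathbf e=(1,0,0,\dots)^T$ and $A^*(t)\mathbf y=A(t)\mathbf y-(\sum_ny_n)\mathbf e$. Then
$$\mathbf p'=A^*(t)\mathbf p+\mathbf e,\qquad \mathbf p(0)=\mathbf e.$$
The off-diagonal entries of $A^*(t)$ are nonnegative and its column sums equal $-1$. Hence its logarithmic norm is $-1$, and its Cauchy operator satisfies
$$\|U^*(t,s)\|\le e^{-(t-s)}.\tag{3}$$
In particular, another initial distribution changes $\mathbf p(t)$ by at most $2e^{-t}$.

Let $F$ be a finite set of states containing $0$, and let $K\ge4$. Put $d_n=1+\operatorname{dist}(n,F)$ and $\Delta y_n=y_{n+1}-y_n$. We call the process *regular* if (2) holds and
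$$
\begin{aligned}
|\Delta^k\lambda_n|+|\Delta^k\mu_n|&\le (Kk/d_n)^k(\lambda_n+\mu_n+\beta_n),\\
|\Delta^k\beta_n|&\le (Kk/d_n)^k\beta_n,\\
|\Delta^kr_n|&\le (Kk/d_n)^k\Lambda n^{-1-\alpha}
\end{aligned}\tag{4}
$$
for all $t$, all $k\ge1$ and all $n$ with $d_n\ge Kk$. This class is denoted by $\mathcal R=\mathcal R(\Lambda,F,K,\alpha)$.

Cauchy's estimate on discs $|z-x|\le x/2$ shows that the conditions on $r_n$ hold for every $F$ and $K$ if
$$r_n=r(n),\quad r(z)\text{ is analytic and }|r(z)|\le|2z|^{-1-\alpha}\text{ for }\operatorname{Re}z>0.\tag{5}$$

By $\mathcal Q(\Lambda,S)$ we denote the class of $M_t/M_t/S$ queues with unit catastrophe intensity:
$$\lambda_n=r_1=\lambda(t)\le\Lambda,\qquad \mu_n=\min(n,S)\mu(t)\le\Lambda,\qquad \beta_n=1,\qquad r_n=0\ \ (n\ge2).$$
These queues are regular with $F=\{0,S\}$. For $S=1$ they belong to every class $\mathcal R$ with the same $\Lambda$.

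A *scheme of dimension* $m\ge1$ for a class of processes is a system
$$\mathbf x'=f(t,\mathbf x,A(t)),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^m,\qquad \hat{\mathbf p}(t)=\Phi(t,\mathbf x(t)),$$
where $f$, $\mathbf x_0$ and $\Phi$ are common to the class. We require it to be well posed in the following sense. Solutions exist for all $t\ge0$ and are unique forward in time. Moreover, $\mathbf x(T)$ is continuous on the class with respect to the distance $\int_0^T\|A(t)-\tilde A(t)\|\,dt$. The map $\Phi$ is arbitrary.

The *error* of a scheme is the supremum of $\|\hat{\mathbf p}(t)-\mathbf p(t)\|$ over $t\ge0$ and over the class.

Two examples show the cost of truncation. If $\lambda\equiv\Lambda$ and $\mu\equiv0$ in $\mathcal Q(\Lambda,S)$, the limiting law is geometric. Any approximation supported on $m$ states then has error at least $(\Lambda/(\Lambda+1))^m$. If $\lambda_n=\mu_n=0$, $\beta_n=1$ and $r_n=(2n)^{-1-\alpha}$, the limiting probabilities for $n\ge1$ are proportional to $r_n$, and the error is at least $c(\alpha)m^{-\alpha}$. So on $\mathcal R$ truncation needs at least of order $\Lambda\ln(1/\varepsilon)+\varepsilon^{-1/\alpha}$ states.

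## 3. Upper bounds

### 3.1. Two norms

Let $H$ be a separable real Hilbert space of sequences, continuously embedded in $l_1$. Suppose that for some $0<a\le1\le G$, all $t$ and all $\mathbf y\in H$,
$$\|\mathbf e\|_H\le G,\qquad \|A^*(t)\mathbf y\|_H\le G\|\mathbf y\|_H,\qquad (A^*(t)\mathbf y,\mathbf y)_H\le-a\|\mathbf y\|_H^2+G^2\|\mathbf y\|^2.\tag{6}$$
Let $\Pi$ be an orthogonal projection in $H$ such that
$$\|(I-\Pi)\mathbf y\|\le\delta\|\mathbf y\|_H,\qquad \mathbf y\in H.\tag{7}$$
On the range of $\Pi$ consider the reduced system
$$\mathbf y'=\Pi(A^*(t)\mathbf y+\mathbf e),\qquad \mathbf y(0)=\Pi\mathbf e.\tag{8}$$

Fix $T$ and put $Y=\max_{t\le T}\|\mathbf y(t)\|$. Since $\Pi\mathbf y=\mathbf y$, on $[0,T]$ we have
$$\frac12\frac d{dt}\|\mathbf y\|_H^2=(A^*\mathbf y+\mathbf e,\mathbf y)_H\le-\frac a2\|\mathbf y\|_H^2+G^2Y^2+\frac{G^2}{2a}.$$
Therefore $\|\mathbf y(t)\|_H\le G(2Y+1)/a$.

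Now write (8) as
$$\mathbf y'=A^*\mathbf y+\mathbf e-(I-\Pi)(A^*\mathbf y+\mathbf e).$$
By (6) and (7), both the last term and the initial error have $l_1$-norm at most $\eta(Y+1)$, where $\eta=2\delta G^2/a$. By (3),
$$\|\mathbf y(t)-\mathbf p(t)\|\le\eta(Y+1),\qquad t\le T.$$
In particular $Y\le1+\eta(Y+1)$, which gives $Y\le2$ when $\eta\le1/3$. The same argument with $\Pi=I$ bounds $\|\mathbf p(t)\|_H$. As $T$ is arbitrary, we obtain the following statement.

**Lemma 1.** *Let (6) and (7) hold, with $6\delta G^2\le a$. Then for all $t\ge0$*
$$\|\mathbf y(t)-\mathbf p(t)\|\le6\delta G^2/a,\qquad \|\mathbf y(t)-\mathbf p(t)\|_H\le10G/a.$$

### 3.2. A norm that measures smoothness

Let the process be regular and $0<\varepsilon<1$. Put
$$\ell=\big\lceil\ln\big(\Lambda(1+\max F)/\varepsilon\big)\big\rceil.\tag{9}$$
Let $\gamma=\alpha/2$ if $\alpha\le1$, and $\gamma=(1+\alpha)/2$ otherwise. In the rest of this section $C,C_1,C_2,\dots$ depend only on $K$ and $\alpha$.

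Let $B$ be a large constant, to be chosen in terms of $K$ and $\alpha$. Until it is chosen, $C$ and $C_1$ do not depend on it. Put $\xi_n=d_n/(B\ell)$ and $h_n=\varphi(\xi_n)$, where
$$
\varphi(\xi)=\begin{cases}1,&\xi\le1,\\ \xi^{1/2},&1\le\xi\le\Lambda,\\ \xi^{3/2}/\Lambda,&\Lambda\le\xi\le\Lambda^2,\\ \xi,&\xi\ge\Lambda^2.\end{cases}
$$
The number $h_n$ is the scale on which the distribution will be smooth near $n$. For $\xi_n\le\Lambda$ the smoothness comes from the randomness of births and deaths. Further out, catastrophes remove the mass before it is much distorted.

Write $u^k_n=\Delta^ky_n$ and define
$$W_{k,n}=(1+n)^{1+2\gamma}h_n^{2k},\qquad E_n=\sum_{k=0}^\ell W_{k,n}(u^k_n)^2,\qquad \|\mathbf y\|_H^2=\sum_{n\ge0}E_n.$$
The Cauchy–Schwarz inequality gives $\|\mathbf y\|\le C\|\mathbf y\|_H$, and $\|\mathbf e\|_H^2=\ell+1$. We now verify (6).

Call $n$ *far* if $\xi_n>1$, and *near* otherwise. Call a quantity *negligible* if its modulus is at most $C_B^\ell\|\mathbf y\|^2$, where $C_B$ depends only on $K$, $\alpha$ and $B$.

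By (9), the number of near states and their neighbours is at most $C_B^\ell$, and so are the weights at these states. Also $\|A^*\|\le C\Lambda$ and $|u_n^k|\le2^k\|\mathbf y\|$. Hence the contributions of these states to $\|\mathbf y\|_H^2$, $\|A^*\mathbf y\|_H^2$ and $(A^*\mathbf y,\mathbf y)_H$ are negligible.

For a far state $n$ put
$$\sigma_n=\lambda_n+\mu_n,\qquad s_n=\sigma_n+\beta_n,\qquad \tau_n=\ell/d_n,\qquad \theta_n=\tau_ns_n+\beta_n/B.$$
We have $\varphi(\xi)\le\xi$ for $\xi\ge1$, and $0\le\xi\varphi'/\varphi\le3/2$ almost everywhere. Since also $d_n\le n+1$,
$$\tau_nh_n\le1/B,\qquad |W_{k,n\pm1}-W_{k,n}|\le C\tau_nW_{k,n}.\tag{10}$$

Let $|i-n|\le\ell+2$. If $B$ is large, then $d_i$, $s_i$, $\beta_i$ are within a factor $2$ of $d_n$, $s_n$, $\beta_n$; for the last two this follows from (4) with $k=1$. For $1\le j\le k+1\le\ell+1$ we have $\binom{k+1}j\le(2e\ell/j)^j$. Thus, for $B\ge8eK$, conditions (4) and (10) give
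$$
\begin{aligned}
\binom{k+1}j\big(|\Delta^j\lambda_i|+|\Delta^j\mu_i|\big)&\le2(4eK\tau_n)^js_n\le C\tau_ns_n(2h_n)^{1-j},\\
\binom kj|\Delta^j\beta_i|&\le2(4eK\tau_n)^j\beta_n\le C(\beta_n/B)(2h_n)^{-j}.
\end{aligned}\tag{11}
$$

At a far state, for $0\le k\le\ell$,
$$\Delta^k(A^*\mathbf y)_n=-\Delta^{k+1}(\lambda y)_{n-1}+\Delta^{k+1}(\mu y)_n-\Delta^k(\beta y)_n+y_0\Delta^kr_n.$$
Expand the products by the Leibniz rule
$$\Delta^k(fy)_n=\sum_{j=0}^k\binom kj(\Delta^jf_{n+k-j})\,u_n^{k-j}.$$
In the terms with $j=0$, replace the intensities by their values at $n$. This changes each intensity by at most $C\tau_ns_n$. The result is
$$\Delta^k(A^*\mathbf y)_n=\lambda_n(u^k_{n-1}-u^k_n)+\mu_n(u^k_{n+1}-u^k_n)-\beta_nu^k_n+y_0\Delta^kr_n+R^k_n,\tag{12}$$
where, by (11),
$$h_n^k|R_n^k|\le C\theta_n\sum_{j=0}^k2^{-j}h_n^{k-j}\sum_{|i-n|\le1}|u_i^{k-j}|.$$
Young's inequality for convolution in $k$, together with (10), yields
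$$\sum_kW_{k,n}(R_n^k)^2\le C\theta_n^2(E_{n-1}+E_n+E_{n+1}).\tag{13}$$
For the mass arrivals, (4) and (10) give $h_n^k|\Delta^kr_n|\le2^{-k}\Lambda n^{-1-\alpha}$. Since $\gamma<\alpha$,
$$\sum_{n\text{ far}}\sum_kW_{k,n}(\Delta^kr_n)^2\le C\Lambda^2.\tag{14}$$
Relations (12)–(14) show that $\|A^*\mathbf y\|_H\le C_B^\ell\|\mathbf y\|_H$.

Next multiply (12) by $W_{k,n}u_n^k$ and sum over far $n$. We suppress the index $k$ and use the identity $2u(v-u)=v^2-u^2-(v-u)^2$. Up to negligible boundary terms, the first two terms of (12) give
$$
\frac12\sum_{n\text{ far}}\big(W_{n+1}\lambda_{n+1}-W_n\lambda_n+W_{n-1}\mu_{n-1}-W_n\mu_n\big)u_n^2
-\frac12\sum_{n\text{ far}}\big(W_{n+1}\lambda_{n+1}+W_n\mu_n\big)(u_{n+1}-u_n)^2 .
$$
By (4) and (10), the coefficient in the first sum is at most $C\theta_nW_n$ in modulus. Replacing $W_{n+1}\lambda_{n+1}$ by $W_n\lambda_n$ in the second sum costs at most $C\theta_nW_n(u_n^2+u_{n+1}^2)$ for each $n$.

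Sum over $k$ and put $D_n=\sum_{k=0}^\ell W_{k,n}(u_n^{k+1})^2$. The values of $\theta_n$ at neighbouring far states are comparable, so (13) and (14) lead to
$$(A^*\mathbf y,\mathbf y)_H\le\sum_{n\text{ far}}\Big(-\frac12\sigma_nD_n-\beta_nE_n+C_1\theta_nE_n\Big)+C\Lambda\|\mathbf y\|\,\|\mathbf y\|_H+C_B^\ell\|\mathbf y\|^2.\tag{15}$$

Now fix $B\ge8C_1$, large enough for the preceding steps. Then
$$C_1\theta_n\le\frac{\sigma_n}{8\xi_n}+\frac{\beta_n}4.$$
If $\xi_n>\Lambda$, then $\sigma_n/(8\xi_n)\le1/4\le\beta_n/4$. If $1<\xi_n\le\Lambda$, then $h_n^2=\xi_n$, and the inequality $E_n\le W_{0,n}y_n^2+h_n^2D_n$ gives
$$\frac{\sigma_n}{8\xi_n}E_n\le\frac18\sigma_nD_n+\Lambda W_{0,n}y_n^2.$$
In this range $n\le\max F+B\ell\Lambda$, so the last terms have a negligible sum.

Hence the sum in (15) is at most $-\frac12\|\mathbf y\|_H^2$ plus a negligible quantity. The mixed term is at most $\frac14\|\mathbf y\|_H^2+C\Lambda^2\|\mathbf y\|^2$. We have proved the following lemma.

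**Lemma 2.** *For every process in $\mathcal R$, the space $H$ satisfies (6) with $a=1/4$ and $G=C_2^\ell$.*

### 3.3. The reduced system

Let $M\ge2$ be a further constant, and put $N=\lceil M^{\ell/\gamma}\rceil$. Starting from $0$, cover $\{0,\dots,N\}$ by consecutive blocks. The block that starts at $n$ has length $L=\ell\lceil h_n/M\rceil$. Along it $\xi$ changes by at most $\max(1,\xi_n)/B$, so $h$ stays within a factor $2$ of $h_n$.

For each block $\mathcal I$ take the moments
$$\sum_{i\in\mathcal I}i^ky_i,\qquad 0\le k<\ell.$$
Let $H_0$ be the subspace of $H$ on which all these moments vanish, and let $\Pi$ be the orthogonal projection onto $H_0^\perp$. Then (8) is a closed linear system for the block moments.

To check (7), let $\mathbf y\in H_0$. On a block of length $\ell$ it vanishes. On a longer block we have $L\le2\ell h_n/M\le(n+1)/B$. There $\mathbf y$ is orthogonal, in the unweighted $l_2$ sense, to its Newton polynomial $P$ of degree less than $\ell$ at the point $n$. Moreover,
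$$y_{n+i}-P(n+i)=\sum_{j=0}^{i-\ell}\binom{i-1-j}{\ell-1}u^\ell_{n+j}.$$
By Young's inequality,
$$\|\mathbf y\|_{l_2(\mathcal I)}\le\|\mathbf y-P\|_{l_2(\mathcal I)}\le\binom{L-1}\ell\|u^\ell\|_{l_2(\mathcal I)}\le\Big(\frac{2eh_n}M\Big)^\ell\|u^\ell\|_{l_2(\mathcal I)}.$$
It follows that
$$\sum_{i\in\mathcal I}W_{0,i}y_i^2\le C(4e/M)^{2\ell}\sum_{i\in\mathcal I}E_i.$$
Sum over the blocks and apply the Cauchy–Schwarz inequality. For the remaining states use $\sum_{i>N}|y_i|\le CN^{-\gamma}\|\mathbf y\|_H$. This gives (7) with $\delta=C(4e/M)^\ell$.

Put $\mathbf z=\mathbf y(t)-\mathbf p(t)$, where $\mathbf y(t)$ solves (8). For large $M$, Lemmas 1 and 2 give
$$\|\mathbf z\|\le(C_3/M)^\ell,\qquad \|\mathbf z\|_H\le C_3^\ell,$$
with $C_3$ independent of $M$. The first bound is at most $e^{-\ell}\le\varepsilon$ once $M\ge eC_3$.

If $\alpha>1$, then $\gamma>1$, and for every $N_1\ge1$
$$\sum_nn|z_n|\le N_1\|\mathbf z\|+CN_1^{1-\gamma}\|\mathbf z\|_H.$$
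Choose $N_1=C_4^\ell$ so that the second term is at most $e^{-\ell}/2$. Then increase $M$ so that the first term is at most $e^{-\ell}/2$ as well. This fixes $M$ in terms of $K$ and $\alpha$.

It remains to count the equations. Each block carries $\ell$ of them and satisfies $\sum_{i\in\mathcal I}1/h_i\ge\ell/(2M)$. The blocks lie in $[0,2N+\ell]$, and $d_i$ takes each value at most $2|F|$ times. Hence
$$m\le2M\sum_{i\le2N+\ell}\frac1{h_i}\le4MB|F|\,\ell\int_0^{(2N+\ell+1)/(B\ell)}\frac{d\xi}{\varphi(\xi)}\le C|F|\,\ell\,(\sqrt\Lambda+\ell).\tag{16}$$

In an orthonormal basis $\mathbf v_i$ of $H_0^\perp$, the coefficients of (8) are $(A^*(t)\mathbf v_j,\mathbf v_i)_H$. They are affine in the intensities. By (12), (13) and the bound on $\Delta^kr_n$, the series defining them converge uniformly over $\mathcal R$. So (8) is well posed, and we arrive at the main upper bound.

**Theorem 1.** *Let $0<\varepsilon<1$, and let $\ell$ be given by (9). There is a linear scheme (8) of dimension*
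$$m\le C(K,\alpha)\,|F|\,\big(\sqrt\Lambda\,\ell+\ell^2\big)$$
*such that, for every process in $\mathcal R(\Lambda,F,K,\alpha)$,*
$$\sup_{t\ge0}\|\mathbf y(t)-\mathbf p(t)\|\le\varepsilon.$$
*If $\alpha>1$, then also $\sup_{t\ge0}\big|\sum_nny_n(t)-\mathsf EX(t)\big|\le\varepsilon$. The projection $\Pi$ depends only on $\Lambda,F,K,\alpha$ and $\varepsilon$.*

On a finite state space, catastrophes can be replaced by exponential ergodicity. Consider an ordinary birth and death process on $\{0,\dots,N\}$, $N\ge1$, started at $0$, with intensities at most $L$. Suppose that its Cauchy operator satisfies
$$\|U(t,s)\mathbf z\|\le M_0e^{-a_0(t-s)}\|\mathbf z\|\quad\text{whenever }\sum_nz_n=0,\tag{17}$$
where $a_0>0$. Adding catastrophes of intensity $b=a_0\varepsilon/(4M_0)$ adds the term $b(\mathbf e-\mathbf p)$ to the forward system. This changes the solution by at most $2bM_0/a_0=\varepsilon/2$.

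After rescaling time, we apply the construction above with $\Lambda=2+L/b$, $\alpha=1$ and accuracy $\varepsilon/2$. We work in the invariant subspace of sequences supported on $\{0,\dots,N\}$, so only this set has to be covered by blocks. Since $\varphi(\xi)\ge\sqrt\xi$, the integral in (16) gives $m\le C|F|\sqrt{\ell(N+\ell)}$. If $\ell>N$, we keep the original system instead.

**Corollary 1.** *Let such a process satisfy (17) and the first line of (4), with $\beta_n=0$ and $\{0,N\}\subset F\subset\{0,\dots,N\}$. Then for $0<\varepsilon<1$ a linear system of at most*
$$C(K)\,|F|\sqrt{N\ln\frac{N(2+LM_0/a_0)}{\varepsilon}}$$
*equations gives its distribution within $\varepsilon$ for all $t\ge0$.*

## 4. Lower bounds

By the Borsuk–Ulam theorem, a continuous map from the unit sphere of an $(m+1)$-dimensional normed space to $\mathbb R^m$ takes equal values at some pair of opposite points. We apply it to the state $\mathbf x(T)$ of a scheme of dimension $m$, for families of processes indexed by such a sphere. If the error is at most $\varepsilon$, then some two opposite processes have distributions within $2\varepsilon$ of each other at time $T$.

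### 4.1. High load

Let $a(u)$ be a Lipschitz function with $a(0)=0$ and $0\le a'\le\Lambda$. In $\mathcal Q(\Lambda,S)$ take $\mu=0$ and $\lambda(T-u)=a'(u)$ for $0\le u\le T$. Conditioning on the last catastrophe shows that
$$X(T)\text{ is Poisson with random mean }a(\min(U,T)),\tag{18}$$
where $U$ is a standard exponential variable.

*Fixed accuracy.* Put $T=1$, $n=2m$ and $w=\Lambda/(12n)$, and suppose that $w\ge1000\sqrt\Lambda$. For $v\in[-1,1]^n$ define $a(u)$ as follows. On the first half of $[(i-1)/n,i/n]$ it rises linearly to the level $z_i(v)=(4i-2+v_i)w$. On the second half it is constant. Its nonzero slopes lie between $2nw$ and $\Lambda$.

A nonzero polynomial $P$ of degree at most $m$ has at most $m$ zeros. By compactness there is $\delta>0$ such that every $P$ on the unit sphere satisfies $|P(i)|\ge\delta$ for at least $m$ of the indices $1\le i\le n$. Let $v_i$ be $P(i)/\delta$ cut off to $[-1,1]$. This defines an odd continuous map $P\mapsto v$.

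Let $Z$ be the set of integers within $w/100$ of some level $z_i(v)$ with $|v_i|=1$. A Poisson variable with mean at most $\Lambda$ deviates from its mean by more than $w/100$ with probability at most $0.01$. So for the parameter $v$,
$$\Pr(X(1)\in Z)\ge0.99\,\frac m{2en}>0.09.$$
For the parameter $-v$, every constant level is at distance at least $2w$ from the levels that define $Z$. The rising parts spend total time at most $0.02$ within $w/50$ of those levels. So the same probability is at most $0.03$.

The two distributions are therefore at distance at least $0.12$. Hence $\varepsilon\le1/20$ forces $w<1000\sqrt\Lambda$, that is, $m>\sqrt\Lambda/24000$.

*High accuracy.* Put $\kappa=(1+1/m)/\Lambda$ and $\eta=1/(2m+1)$. Let $\Gamma$ be a circle with diameter $[z_-,z_+]\subset[-1,1]$, and put
$$s_1=1+\kappa-z_+,\qquad s_2=1+\kappa-z_-,\qquad b=\sqrt{s_1s_2},\qquad q=\frac{\sqrt{s_2}-\sqrt{s_1}}{\sqrt{s_2}+\sqrt{s_1}}.$$
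With $L_k$ the Laguerre polynomials, consider the sphere of functions
$$g(x)=e^{-bx}\sum_{k=0}^{m+1}c_kL_k(2bx),\qquad \sum_k|c_k|=1,\qquad \int_0^\infty e^{-\kappa x}g(x)\,dx=0.$$
Since $|L_k(x)|\le e^{x/2}$ for $x\ge0$ [18, §7.21], we have $|g|\le1$. Thus $f(x)=\kappa e^{-\kappa x}(1+\eta g(x))$ is a probability density. Its hazard rate is at least $\kappa(1-\eta)/(1+\eta)=1/\Lambda$.

Define $a(u)$ by $\int_{a(u)}^\infty f=e^{-u}$. Then $a'\le\Lambda$, and $a(U)$ has density $f$. By (18), $\mathbf p(T)$ is within $2e^{-T}$ of the mixed Poisson law with mixing density $f$. For $g$ and $-g$, the generating functions of these mixed laws differ by
$$\Psi(z)=2\eta\kappa\int_0^\infty e^{-sx}g(x)\,dx=\frac{2\eta\kappa}{s+b}\sum_{k=0}^{m+1}c_k\Big(\frac{s-b}{s+b}\Big)^k,\qquad s=1+\kappa-z.$$
As $z$ runs over $\Gamma$, the ratio $(s-b)/(s+b)$ runs over the circle of radius $q$ about $0$, and $|s+b|\le6$. Some $|c_k|$ is at least $1/(m+2)$. Cauchy's inequality now gives
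$$\max_\Gamma|\Psi|\ge\frac{q^{m+1}}{6\Lambda(m+2)^2}.\tag{19}$$

First let $\Gamma$ be the unit circle. For the pair given by the Borsuk–Ulam theorem, $\max_\Gamma|\Psi|\le2\varepsilon+4e^{-T}$. By concavity,
$$\ln(1/q)=\operatorname{arcosh}(1+\kappa)\le(1+1/m)\operatorname{arcosh}(1+1/\Lambda)=(1+1/m)\ln(1/\rho).$$
Letting $T\to\infty$, we get
$$\varepsilon\ge\frac{\rho^{m+3}}{12\Lambda(m+2)^2}.\tag{20}$$

Now let $S=1$, and suppose only that the scheme gives $p_0(t)$ within $\varepsilon$. After time $T$ put $\lambda=0$ and $\mu=\Lambda$. The two trajectories of the scheme coincide from time $T$ on, so the two idle probabilities differ by at most $2\varepsilon$. If $P_T$ is the generating function of $X(T)$, then
$$\int_0^\infty e^{-ut}\big(1-p_0(T+t)\big)\,dt=\frac{1-P_T(z)}{u+1},\qquad z=\frac\Lambda{\Lambda+1+u}.$$
For $\operatorname{Re}u\ge1$, the two generating functions therefore differ by at most $2\varepsilon|u+1|\le2\varepsilon\Lambda/|z|$.

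These values of $z$ include the circle $\Gamma$ with diameter $[1/4,\Lambda/(\Lambda+2)]$. For this circle $s_1/s_2\le\min(6/7,6/\Lambda)$, so $q\ge e^{-C/\sqrt\Lambda}$ with an absolute constant $C$. Put $\nu=(m+2)/\sqrt\Lambda$. Letting $T\to\infty$ and using (19), we obtain
$$48\Lambda^3\nu^2e^{C\nu}\ge1/\varepsilon.$$
If $\varepsilon\le\Lambda^{-4}$, this gives $48\nu^2e^{C\nu}\ge\varepsilon^{-1/4}$. For small $\varepsilon$ it follows that $m\ge c\sqrt\Lambda\ln(1/\varepsilon)$.

### 4.2. Heavy tails

Adding dummy equations, we may assume that $m$ exceeds a large absolute constant. Put $V=\sqrt m$ and $\eta=\exp(-\pi^2(m+1)/(2V))$. Consider the sphere of functions
$$g(u)=\sum_{k=0}^{m+1}c_k\cos\frac{\pi ku}V,\qquad \sum_k|c_k|=1,\qquad \sum_{n\ge1}n^{-1-\alpha}g(\ln n)=0.$$
Take $\lambda_n=\mu_n=0$, $\beta_n=1$ and
$$r_n=\tfrac12(2n)^{-1-\alpha}\big(1+\eta g(\ln n)\big).$$
Since $\eta|g(u)|\le1$ for $|\operatorname{Im}u|\le\pi/2$, condition (5) holds and the process is regular.

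The sum $\sum_nr_n$ does not depend on $g$, so neither does $p_0(t)$. For $n\ge1$,
$$p_n(1)=r_n\int_0^1e^{-(1-t)}p_0(t)\,dt,$$
and the integral is a positive number depending only on $\alpha$. Thus, for some $g$ on the sphere,
$$\varepsilon\ge c(\alpha)\,\eta\,n^{-1-\alpha}|g(\ln n)|\quad\text{for all }n\ge1.$$

The cosines are orthogonal on $[V,2V]$. So $|g(u)|\ge1/(2(m+2))$ at some point $u$ of this interval. For $n=\lfloor e^u\rfloor$ we have $|u-\ln n|\le2e^{-V}$, while $|g'|\le\pi(m+1)/V$. As $m$ is large, $|g(\ln n)|\ge1/(4(m+2))$. Since $n\le e^{2V}$, we conclude that $\varepsilon\ge e^{-C(\alpha)\sqrt m}$.

We collect these bounds.

**Theorem 2.** *Let a scheme of dimension $m$ have error at most $\varepsilon$ on the class indicated below.*

*(a) On $\mathcal Q(\Lambda,S)$, inequality (20) holds. If $\varepsilon\le1/20$, then also $m>\sqrt\Lambda/24000$.*

*(b) On $\mathcal Q(\Lambda,1)$, if $\varepsilon\le\min(\varepsilon_0,\Lambda^{-4})$, then $m\ge c\sqrt\Lambda\ln(1/\varepsilon)$. This holds even when the error is measured for $p_0(t)$ alone.*

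*(c) On $\mathcal R(\Lambda,F,K,\alpha)$, if $\varepsilon\le\varepsilon_0$, then $m\ge c\ln^2(1/\varepsilon)$.*

*The positive constants $c,\varepsilon_0$ are absolute in (b) and depend only on $\alpha$ in (c).*

Together with Theorem 1, this determines the order of the least dimension.

**Corollary 2.** *Let $\varepsilon\le\min\big(\varepsilon_0(\alpha),\,\Lambda^{-4},\,(1+\max F)^{-1}\big)$. The least dimension of a scheme with error at most $\varepsilon$ on $\mathcal R(\Lambda,F,K,\alpha)$ equals*
$$\sqrt\Lambda\,\ln\frac1\varepsilon+\ln^2\frac1\varepsilon$$
*up to factors depending only on $K$, $\alpha$ and $|F|$. This order is attained by a linear scheme.*

Some regularity in $n$ is necessary for such a result. Under (2) alone, the argument of Section 4.2 applies to $r_n=\frac12n^{-1-\alpha}(1+c_n)$, where $c_n=0$ for $n>m+2$, $\sum|c_n|=1$ and $\sum n^{-1-\alpha}c_n=0$. It gives $\varepsilon\ge c(\alpha)m^{-1-\alpha}$.

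### 4.3. The exact rate for the $M_t/M_t/S$ queue

We show that the rate in (20) is attained. The number (1) satisfies $\rho+1/\rho=2(1+1/\Lambda)$. Hence the function
$$\psi(z)=\frac{z-\rho}{1/\rho-z}$$
maps the half-plane $\operatorname{Re}z<1+1/\Lambda$ onto the unit disc. It maps the unit circle onto the circle $|\psi|=\rho$.

Fix $\rho<\rho_1<\rho_2<1$. Let $H$ consist of the real sequences whose generating functions have the form
$$P(z)=\sum_{k\ge0}c_k\psi(z)^k,\qquad \|\mathbf y\|_H^2=\sum_kc_k^2\rho_2^{2k}<\infty.$$
This is the Hardy space of the disc $D=\{|\psi|<\rho_2\}$, and its norm is an $L_2$-norm on $\partial D$.

Let $\Pi$ keep the terms with $k<m$. This rule does not depend on $\rho_1$ or $\rho_2$. The disc $\{|\psi|<\rho_1\}$ contains the closed unit disc, so Cauchy's inequality gives (7) with $\delta=C(\rho_1/\rho_2)^m$. Here the constants may depend on $\Lambda,S,\rho_1,\rho_2$, but not on $m$.

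For a queue in $\mathcal Q(\Lambda,S)$, the generating function of $A^*\mathbf y$ is
$$\big[\lambda(z-1)+S\mu(z^{-1}-1)-1\big]P(z)-\mu(z^{-1}-1)\sum_{n<S}(S-n)y_nz^n.\tag{21}$$
Its singularity at $0$ is removable, so $A^*$ is bounded on $H$.

The circle $\partial D$ lies outside the unit disc, and it is a compact subset of the half-plane $\operatorname{Re}z<1+1/\Lambda$. On it, therefore, the square bracket in (21) has real part at most $-2a$, where $a>0$ is common to the class. The last term of (21) is bounded there by $C\|\mathbf y\|$. Thus
$$(A^*\mathbf y,\mathbf y)_H\le-2a\|\mathbf y\|_H^2+C\|\mathbf y\|\,\|\mathbf y\|_H,$$
which implies (6). By Lemma 1, the error is at most $C(\rho_1/\rho_2)^m$ for large $m$. Now let $\rho_1\downarrow\rho$ and $\rho_2\uparrow1$, and compare with (20).

**Theorem 3.** *Fix $\Lambda\ge2$ and $S\ge1$. Let $\varepsilon_m$ be the infimum of the errors of all schemes of dimension $m$ on $\mathcal Q(\Lambda,S)$. Then*
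$$\lim_{m\to\infty}\varepsilon_m^{1/m}=\frac{\sqrt{2\Lambda+1}-1}{\sqrt{2\Lambda+1}+1}.$$
*This rate is attained by the linear system for the first $m$ coefficients of the generating function in powers of $\psi$.*

## 5. Bounds for finite Markov chains

The systems constructed above need not be Kolmogorov systems. We now show that this is unavoidable at high load and high accuracy. The reason is that a chain with few states cannot leave a set of states for good at a sharply defined time.

Let $Q$ be a constant intensity matrix on at most $m$ states. Let $\boldsymbol\pi$ be a probability row vector, and $\mathbf f$ a column with entries in $[0,1]$. Put
$$\phi(t)=\boldsymbol\pi e^{tQ}\mathbf f,\qquad J(t)=\int_t^\infty e^{-s}\phi(s)\,ds.$$
Write $Z=Q-I$. Expansion of the cofactors gives
$$\big((sI-Z)^{-1}\big)_{ij}=\sum_\omega q(\omega)\frac{\det(sI-Z_\omega)}{\det(sI-Z)}.$$
Here $\omega$ runs over the self-avoiding paths from $i$ to $j$, and $q(\omega)$ is the product of the intensities along $\omega$. The matrix $Z_\omega$ is $Z$ with the states of $\omega$ deleted.

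Apply Frullani's formula
$$\frac z{z+s}=\exp\Big(-\int_0^\infty(1-e^{-sx})e^{-zx}\frac{dx}x\Big),\qquad \operatorname{Re}z>0,$$
to the eigenvalues of $-Z$ and $-Z_\omega$. The ratio of determinants, divided by its positive value at $s=0$, becomes
$$\exp\Big(-\int_0^\infty(1-e^{-sx})k_\omega(x)\frac{dx}x\Big),\qquad k_\omega(x)=\operatorname{tr}e^{xZ}-\operatorname{tr}e^{xZ_\omega}.$$
Deleting states can only decrease the entries of the matrix exponential, so $0\le k_\omega(x)\le me^{-x}$. Consequently
$$J(t)=\sum_\omega w_\omega\Pr(\zeta_\omega>t),\qquad w_\omega\ge0,\qquad \sum_\omega w_\omega=J(0)\le1,\tag{22}$$
where $\zeta_\omega$ is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $k_\omega(x)/x$.

Consider one such sum $\zeta$. Fix $t>0$ and $0<\delta\le1/4$. Put $x_0=t/(4m)$, and let $\zeta_0$ be the sum of the points not exceeding $x_0$. Then
$$\mathsf Ee^{\zeta_0/x_0}\le\exp\Big(m\int_0^1\frac{e^u-1}u\,du\Big)\le e^{3m/2},$$
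so $\Pr(\zeta_0>t/2)\le e^{-m/2}$. Define
$$P=\big(\Pr(\zeta>t)-e^{-m/2}\big)_+,\qquad \mathcal E=\{t<\zeta\le2t,\ \zeta_0\le t/2\}.$$
Either $\Pr(\zeta>2t)\ge P/2$ or $\Pr(\mathcal E)\ge P/2$. Assume the latter for the moment.

Let $R=\lceil\log_2(8m)\rceil$. For $1\le j\le R$, let $N_j$ be the number of points in $(2^{j-1}x_0,2^jx_0]$, and let $\nu_j=\mathsf EN_j$. On $\mathcal E$ these points number at most $8m$, and their sum exceeds $t/2$. If we add $\lceil4\delta N_j\rceil$ further points to the $j$-th interval for every $j$, then $\zeta$ increases by at least $\delta t$.

We estimate the probability lost by this change. For a count $n\ge1$ in an interval with $\nu_j>0$, put
$$u=\max\big(0,\ln(n/\nu_j)\big),\qquad H_j(n)=n(u-1+e^{-u}),$$
and let $H_j(0)=0$. For $1\le k\le n$,
$$\frac{\Pr(N_j=n+k)}{\Pr(N_j=n)}\ge\Big(\frac{\nu_j}{n+k}\Big)^k\ge e^{-ku-k^2/n}\ge e^{-2H_j(n)-2k^2/n}.$$
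The last step uses $bu\le b^2+2(u-1+e^{-u})$ for $0\le b\le1$. This is clear for $u\ge2$. For $u\le2$ it follows from $bu\le b^2+u^2/4$ and $u-1+e^{-u}\ge u^2/6$.

For $k=\lceil4\delta n\rceil$ we have $2k^2/n\le64\delta^2n+4$. The map $n\mapsto n+\lceil4\delta n\rceil$ is injective. Given the counts, the points in each interval are independent, with a law that does not depend on the counts. Summing over the vectors of counts, we get
$$\Pr(\zeta>(1+\delta)t)\ge e^{-512m\delta^2-4R}\,\mathsf E\big[\mathbf 1_{\mathcal E}\,e^{-2\mathcal H}\big],\qquad \mathcal H=\sum_jH_j(N_j).$$
The Chernoff bound gives $\Pr(H_j(N_j)\ge s)\le e^{-s}$, so $\mathsf Ee^{\mathcal H/2}\le2^R$. By Hölder's inequality with exponents $5$ and $5/4$, the last expectation is at least $2^{-4R}\Pr(\mathcal E)^5$. Since $(2e)^{4R}\le(16m)^{10}$,
$$\Pr(\zeta>(1+\delta)t)\ge(32m)^{-10}e^{-512m\delta^2}P^5.$$
This also holds when $\Pr(\zeta>2t)\ge P/2$. Applying Jensen's inequality to (22), we obtain the following statement.

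**Lemma 3.** *For a homogeneous chain with at most $m$ states, $t>0$ and $0<\delta\le1/4$,*
$$J((1+\delta)t)\ge(32m)^{-10}e^{-512m\delta^2}\big(J(t)-e^{-m/2}\big)_+^5.$$

Now let $Y(t)$ be a finite chain whose intensity matrix at time $t$ is a function of the pair $(\lambda(t),\mu(t))$ alone. Let $\chi$ be a function from its states to $[0,1]$. Suppose that
$$|\mathsf E\chi(Y(t))-p_0(t)|\le\varepsilon\quad\text{for all }t\ge0\text{ and all queues in }\mathcal Q(\Lambda,1).\tag{23}$$

Let $\Lambda$ be large and $L=\ln(1/\varepsilon)\ge50\ln\Lambda$. Put $T=L/100$ and $\eta=30/\sqrt\Lambda$. Take $(\lambda,\mu)=(\Lambda,0)$ before time $T$, and $(0,\Lambda)$ afterwards. Then $\phi(t)=1-\mathsf E\chi(Y(T+t))$ has the form considered above. It is within $\varepsilon$ of
$$1-p_0(T+t)=e^{-t}\Pr\big(\mathrm{Poi}(\Lambda t)<X(T)\big),$$
where the Poisson variable is independent of $X(T)$.

The variable $X(T)$ is at most the number of arrivals, which is $\mathrm{Poi}(\Lambda T)$. The two are equal on an independent event of probability $e^{-T}$. For independent Poisson variables with means $a\le b$,
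$$\Pr\big(\mathrm{Poi}(a)\ge\mathrm{Poi}(b)\big)\le e^{-(\sqrt b-\sqrt a)^2}.$$
Since $\Lambda T\eta^2/9=L$, it follows that
$$\phi(t)\ge\tfrac12e^{-2T}\ \text{ for }t\le(1-\eta)T,\qquad \phi(t)\le2\varepsilon\ \text{ for }t\ge(1+\eta)T.$$
Using $e^{-T}\le\Lambda^{-1/2}$, we get
$$J((1-2\eta)T)\ge\tfrac12\eta Te^{-3T}\ge e^{-4T},\qquad J((1+\eta)T)\le2\varepsilon.$$

Suppose that $Y$ has at most $m=\lfloor10^{-8}\Lambda L\rfloor$ states. Apply Lemma 3 with $t=(1-2\eta)T$ and $\delta=4\eta$. For large $\Lambda$ we have $(1+\delta)t\ge(1+\eta)T$, $512m\delta^2\le L/10$ and $e^{-m/2}\le\frac12e^{-4T}$. Therefore
$$2e^{-L}\ge\tfrac1{32}(32\Lambda L)^{-10}e^{-L/10-L/5}.$$
As $\Lambda^{10}\le e^{L/5}$, this implies $e^{L/2}\le64(32L)^{10}$, which is false for large $L$. We have proved the following theorem.

**Theorem 4.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $\varepsilon\le\Lambda^{-50}$. Then every finite Markov chain whose intensities are functions of $(\lambda(t),\mu(t))$, and which satisfies (23), has more than $10^{-8}\Lambda\ln(1/\varepsilon)$ states.*

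## 6. Examples

**Example 1.** Consider the queue with $S$ servers and intensities
$$\lambda_n(t)=\bar\lambda(1+\sin2\pi t),\qquad \mu_n(t)=\min(n,S)(1-\sin2\pi t),$$
$$\beta_n(t)=2+\cos2\pi t+\frac1n,\qquad r_n(t)=\frac{1+\sin2\pi t}{n^{1+\alpha}}.$$
Examples 2 and 4 of [1] have this form with $\alpha=9$.

For $s\ge1$ we have $|\Delta^kn^{-s}|\le(sk/n)^kn^{-s}$. Hence the process is regular, with $F=\{0,S\}$, $K=\max(4,2+2\alpha)$ and $\Lambda=\max(2\bar\lambda,2S,4)$. Theorem 1 gives a system
$$\mathbf x'=(B_0+B_1\sin2\pi t+B_2\cos2\pi t)\mathbf x+\mathbf b$$
with constant matrices. For fixed $\alpha$, its dimension is $O\big(\sqrt\Lambda\ln(\Lambda/\varepsilon)+\ln^2(\Lambda/\varepsilon)\big)$. It gives $p_0(t)$ and $\Pr(X(t)\le S)$ within $\varepsilon$ at all times, and also the mean if $\alpha>1$.

**Example 2.** For $S=1$, the system of Theorem 3 can be written out. With $w=\psi(z)$,
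$$z-1=\frac{(1-\rho)(w-\rho)}{\rho(1+w)},\qquad \frac1z-1=\frac{(1-\rho)(\rho-w)}{\rho^2+w}.$$
Substitution into (21) gives, for $0\le k<m$,
$$c_k'=(1-\rho)\Big[\lambda(t)\Big(\frac{a_{k-1}}\rho-a_k\Big)+\mu(t)(\rho b_k-b_{k-1})\Big]-c_k+\mathbf 1_{\{k=0\}},\qquad c_k(0)=\mathbf 1_{\{k=0\}}.$$
Here $a_{-1}=b_{-1}=b_{m-1}=0$, and
$$a_k=c_k-a_{k-1}\quad(0\le k<m),\qquad b_{k-1}=c_k-\rho^2b_k\quad(1\le k<m).$$
The idle probability is approximated by $c_0-\rho^2b_0$. One evaluation of the right-hand side takes $O(m)$ operations, as it does for a truncation.

The table gives the asymptotic worst-case number of equations per additional decimal digit of accuracy. It is computed from (1) and from the ratio $\Lambda/(\Lambda+1)$.

| $\Lambda$ | Truncation (lower bound) | System above (optimal) |
|---|---|---|
| $30$ | $70$ | $9$ |
| $10^4$ | $23\,027$ | $163$ |

**Example 3.** Consider the loss system $M_t/M_t/S/S$ without catastrophes, with $S\ge2$, $\lambda(t)\le cS$ and $1\le\mu(t)\le c$ for a fixed $c$. Under the monotone coupling, the mean distance between two copies decreases at least as fast as $e^{-t}$. So (17) holds with $M_0=S$ and $a_0=1$. By Corollary 1, the $S+1$ forward equations can be replaced by $O\big(\sqrt{S\ln(S/\varepsilon)}\big)$ equations, with error at most $\varepsilon$ for all $t$.

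## 7. Conclusion

For regular processes, high load and heavy tails are far less costly than truncation suggests. In the range of Corollary 2, the least number of equations grows as the square root of the load, and a power tail adds only $\ln^2(1/\varepsilon)$ in order. Nonlinear closures cannot improve this order on the whole class. In the range of Theorem 4, finite Markov chains driven by the current intensities cannot achieve the square-root dependence on the load.

These are worst-case results on dimension, and the constants have not been optimized. The approximating vectors may have small negative entries, and the matrices in Theorem 1 may be dense. Natural next steps are a sparse implementation of the general scheme, the removal of the factor $\ln\Lambda$ between the bounds at fixed accuracy, and an extension to networks of queues.
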